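# A Short Proof of Strong and Weak Convergence for Split Feasibility, Generalized Equilibrium, and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Rezapour, Wang, and Zakeri for a regularized extragradient method in Hilbert spaces, and we remove its hypothesis $\|x_{n+1}-x_n\|\to0$. The four problems solved by the method are merged into one inequality, so that a single passage to a weak limit suffices. We assume that the relaxations $(1-\gamma_n)I+\gamma_nT$ of the strict pseudocontraction $T$ are nonexpansive and that $\inf\gamma_n>0$. The original proof uses both properties, and we show that the printed statement is false without either one. The same tools prove the two companion weak convergence theorems, once their parameter conditions are also corrected.

## 1. Introduction

Throughout, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets in real Hilbert spaces, and $A\colon H_1\to H_2$ is bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point of

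$$\Omega=\{x\in C: Ax\in Q\}.\tag{1}$$

Byrne's CQ algorithm [2] is the projected gradient method for $f(x)=\frac12\|(I-P_Q)Ax\|^2$, whose gradient we denote by

$$B=\nabla f=A^*(I-P_Q)A.\tag{2}$$

Xu [3] studied the regularized gradients $\nabla f_{\alpha_n}=B+\alpha_nI$. Ceng, Ansari, and Yao [4] combined them with Korpelevich's extragradient step [5].

For $F\colon C\times C\to\mathbb R$ and $M\colon C\to H_1$, the generalized equilibrium problem has the solution set

$$\mathrm{GEP}(F,M)=\{x\in C: F(x,y)+\langle Mx,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{3}$$

Takahashi and Takahashi [6] used an iteration of Halpern type [7] to approximate a solution that is also fixed by a nonexpansive mapping.

In 2020, Rezapour, Wang, and Zakeri [8] treated both problems together with a nonexpansive mapping $S$ and a $k$-strict pseudocontraction $T$. With $x_0\in C$ and $T_n=(1-\gamma_n)I+\gamma_nT$, their method is

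$$\begin{cases}
v_n\in C,\quad F(v_n,y)+\langle Mx_n,y-v_n\rangle+\dfrac1{r_n}\langle y-v_n,v_n-x_n\rangle\ge0\quad\forall y\in C,\\
z_n=P_C\big(v_n-\lambda_n(B+\alpha_nI)v_n\big),\\
y_n=P_C\big(v_n-\lambda_n(B+\alpha_nI)z_n\big),\\
x_{n+1}=a_nx_0+b_nx_n+c_n\big((1-\beta_n)Sy_n+\beta_nT_nz_n\big).
\end{cases}\tag{4}$$

Their main result [8, Theorem 1] assumes $\gamma_n\in(k,1)$, conditions (a)–(e) of Theorem 1 below, and $\|x_{n+1}-x_n\|\to0$. It asserts that $x_n\to P_\Gamma x_0$, where

$$\Gamma=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)\cap\Omega\cap\mathrm{GEP}(F,M)\ne\varnothing.\tag{5}$$

This statement needs a correction. The proof in [8] takes $T_n$ to be nonexpansive, but the lemma quoted for this has the weights of $I$ and $T$ in the opposite order. It also needs $\inf\gamma_n>0$ to reach its formula (34). We list these two properties as condition (f). Example 1 shows that neither can be omitted, even when $\|x_{n+1}-x_n\|\to0$. Under (f), we prove the full conclusion without any assumption on $x_{n+1}-x_n$.

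The proof in [8] runs through 39 numbered displays. It uses properties of equilibrium resolvents and averaged mappings, two demiclosedness principles, and a maximal monotonicity theorem. The shortest alternative we know in the literature is to apply the theorem of Aoyama, Kimura, and Kohsaka [9, Theorem 4.1], stated for Hilbert spaces in [10, Theorem 2.12]. One must then prove one-step estimates, remove the regularization, and verify a weak closedness condition for each of the four sets in (5). That theorem itself rests on Maingé's lemma [11], several reindexing lemmas, and an argument in two cases.

Our proof keeps only the one-step estimates and the removal of the regularization. Lemma 1 replaces the four closedness arguments by one, and a single absorption argument replaces the general convergence theorem. No demiclosedness principle, resolvent theory, maximal monotonicity, or case distinction is needed.

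The individual devices have precedents. Lemma 1 uses Minty's argument [12] in its form for bifunctions [13]. Merging problems by addition appears in Bruck [14] for nonexpansive mappings and in [15] for equilibrium problems. It fails for general monotone bifunctions [16], and works here because the added operators are inverse strongly monotone. The extragradient estimate in Lemma 2 is Korpelevich's. Weighing a residual against the anchor parameter $a_n$ is also a known idea; compare [17, 18] and [19, Section 3]. Our last step is the usual proof of the recursion lemma in [20]. The contribution here is the way these devices combine to shorten the proof, together with the corrected and strengthened statement.

## 2. Preliminaries

A mapping $M$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Mx-My,x-y\rangle\ge\alpha\|Mx-My\|^2$ for all $x,y$. It is then monotone and $1/\alpha$-Lipschitz. A mapping $T$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if

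$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2.$$

Nonexpansive mappings are the case $k=0$.

**Standing assumptions.** The mapping $M\colon C\to H_1$ is $\alpha$-inverse strongly monotone, $S\colon C\to C$ is nonexpansive, $T\colon C\to C$ is a $k$-strict pseudocontraction, and $\Gamma\neq\varnothing$. For all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We use only the following facts about Hilbert spaces. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions are weakly lower semicontinuous. The projection onto a nonempty closed convex set $D$ satisfies

$$\langle x-P_Dx,\,y-P_Dx\rangle\le0\qquad(y\in D).\tag{6}$$

Adding two instances of (6) shows that $P_D$ and $I-P_D$ are $1$-inverse strongly monotone, hence nonexpansive. Finally, for weights $\mu_i\ge0$ with sum $1$,

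$$\Big\|\sum_i\mu_ip_i-u\Big\|^2=\sum_i\mu_i\|p_i-u\|^2-\sum_{i<j}\mu_i\mu_j\|p_i-p_j\|^2.\tag{7}$$

The property of $I-P_Q$ just noted and the definition of $T$ give

$$\begin{aligned}
\langle Bx-By,x-y\rangle&\ge\|(I-P_Q)Ax-(I-P_Q)Ay\|^2,\\
\langle (I-T)x-(I-T)y,x-y\rangle&\ge\tfrac{1-k}2\|(I-T)x-(I-T)y\|^2.
\end{aligned}\tag{8}$$

By the first line, $\lambda B$ is $1$-inverse strongly monotone when $\lambda>0$ and $\lambda\|A\|^2\le1$. The second line also holds for $S$, with $k=0$. On expanding the square, it shows that $I-\gamma(I-T)$ is nonexpansive for $0\le\gamma\le1-k$.

We call $(x,v,r)\in C\times C\times(0,\infty)$ an *equilibrium step* if

$$F(v,y)+\Big\langle Mx+\frac{v-x}r,\,y-v\Big\rangle\ge0\qquad\forall y\in C.\tag{9}$$

It is classical that such a $v$ exists for every $x$ and $r$ [13], so the algorithms can be run. Our proofs do not use this fact: they apply to any sequences satisfying the recursions.

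The first lemma merges the four problems. Put

$$N=B+(I-S)+(I-T),\qquad G(x,y)=F(x,y)+\langle Mx+Nx,\,y-x\rangle.$$

**Lemma 1.**

(i) *$\Gamma=\{p\in C: G(y,p)\le0\ \ \forall y\in C\}$. In particular, $\Gamma$ is closed and convex.*

(ii) *Let $(x_n,v_n,r_n)$ be equilibrium steps with $\inf r_n>0$. If $x_n-v_n\to0$, $Nv_n\to0$, and $v_n\rightharpoonup p$, then $p\in\Gamma$.*

*Proof.* By (8), $N$ is monotone and Lipschitz, as is $M$. Hence $G$ inherits (A1), (A3), and (A4) from $F$, and

$$G(x,y)+G(y,x)\le-\langle Nx-Ny,x-y\rangle\le0.\tag{10}$$

(i) If $u\in\Gamma$, then $Nu=0$. Thus $G(u,\cdot)\ge0$, and (10) gives $G(\cdot,u)\le0$.

Conversely, suppose $G(\cdot,p)\le0$. For $y\in C$, $0<t<1$, and $y_t=ty+(1-t)p$,

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,p)\le tG(y_t,y).$$

So $G(p,\cdot)\ge0$ by (A3). Take any $u\in\Gamma$. Since $G(p,u)+G(u,p)\ge0$, (10) and (8) give

$$0\ge\langle Np,p-u\rangle\ge\|(I-P_Q)Ap\|^2+\tfrac12\|p-Sp\|^2+\tfrac{1-k}2\|p-Tp\|^2.$$

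Thus $Ap\in Q$ and $Sp=Tp=p$. Then $Np=0$, and $G(p,\cdot)\ge0$ says that $p\in\mathrm{GEP}(F,M)$.

(ii) We have $p\in C$. For each $y\in C$, (10) and (9) give

$$G(y,v_n)\le-G(v_n,y)\le\Big\langle Mx_n-Mv_n+\frac{v_n-x_n}{r_n}-Nv_n,\ y-v_n\Big\rangle\longrightarrow0.$$

Weak lower semicontinuity yields $G(y,p)\le0$, and (i) applies. ∎

**Lemma 2.** *Let $u\in\Gamma$.*

(i) *Every equilibrium step satisfies $\|v-u\|^2\le\|x-u\|^2-\big(1-\frac r{2\alpha}\big)\|x-v\|^2$.*

(ii) *Let $v\in C$, $\lambda>0$, and $\lambda\|A\|^2\le1$. Put $\bar z=P_C(v-\lambda Bv)$ and $\bar y=P_C(v-\lambda B\bar z)$. Then*

$$\|\bar z-u\|^2\le\|v-u\|^2-\lambda^2\|Bv\|^2,\qquad\|\bar y-u\|\le\|v-u\|,\qquad\|\bar y-\bar z\|\le\|\bar z-v\|\le\lambda\|Bv\|.$$

*Proof.* (i) Put $m=Mx-Mu$. Add (9) at $y=u$ to $F(u,v)+\langle Mu,v-u\rangle\ge0$ and use (A2). This gives

$$\tfrac1r\langle x-v,v-u\rangle\ge\langle m,v-u\rangle\ge\alpha\|m\|^2-\|m\|\,\|x-v\|\ge-\tfrac1{4\alpha}\|x-v\|^2.$$

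Insert this in $\|x-u\|^2=\|x-v\|^2+2\langle x-v,v-u\rangle+\|v-u\|^2$.

(ii) The mapping $g=\lambda B$ is $1$-inverse strongly monotone, and $gu=0$. Hence

$$\|\bar z-u\|^2\le\|v-u-gv\|^2\le\|v-u\|^2-\|gv\|^2.$$

The third assertion holds because $P_C$ and $g$ are nonexpansive and $P_Cv=v$. For the second, apply (6) to both projections:

$$\begin{aligned}
\|v-u\|^2-\|\bar y-u\|^2&=\|v-\bar z\|^2+\|\bar z-\bar y\|^2+2\langle v-\bar z,\bar z-\bar y\rangle+2\langle v-\bar y,\bar y-u\rangle\\
&\ge\|v-\bar z\|^2+\|\bar z-\bar y\|^2+2\langle gv,\bar z-\bar y\rangle+2\langle g\bar z,\bar y-u\rangle\\
&=\|v-\bar z\|^2+\|\bar z-\bar y\|^2+2\langle gv-g\bar z,\bar z-\bar y\rangle+2\langle g\bar z,\bar z-u\rangle.
\end{aligned}$$

This is nonnegative, since $\|gv-g\bar z\|\le\|v-\bar z\|$ and $\langle g\bar z,\bar z-u\rangle\ge0$. ∎

## 3. Strong and Weak Convergence Results

Below, $\kappa$ and $K$ denote positive constants that do not depend on $n$. The value of $K$ may increase from line to line.

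**Theorem 1.** *Under the standing assumptions, let the sequences satisfy (4), and suppose that*

- (a) $\alpha_n\ge0$, $\sum\alpha_n<\infty$, $a_n\to0$, *and* $\sum a_n=\infty$;
- (b) $0<\inf\beta_n\le\sup\beta_n<1$;
- (c) $0<e\le\lambda_n\le d$, *where* $d\|A\|^2<1$;
- (d) $a_n>0$, $\inf b_n>0$, $\inf c_n>0$, *and* $a_n+b_n+c_n=1$;
- (e) $0<q_1\le r_n\le q_2<2\alpha$;
- (f) $\gamma_n\le1$, $\inf\gamma_n>0$, *and each $T_n$ is nonexpansive (as it is when $\gamma_n\le1-k$).*

*Then $\{x_n\}$, $\{v_n\}$, $\{z_n\}$, and $\{y_n\}$ converge strongly to $u=P_\Gamma x_0$.*

*Proof.* The point $u$ exists by Lemma 1(i). Put $\rho_n=\|x_n-u\|$. Let $\bar z_n,\bar y_n$ be the points of Lemma 2(ii) for $v=v_n$ and $\lambda=\lambda_n$. By Lemma 2, the points $v_n,\bar z_n,\bar y_n$ lie within $\rho_n$ of $u$. Define

$$\begin{aligned}
w_n&=a_nu+b_nx_n+c_n(1-\beta_n)S\bar y_n+c_n\beta_nT_n\bar z_n,\\
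R_n&=\|x_n-v_n\|^2+\|Bv_n\|^2+\|x_n-S\bar y_n\|^2+\|x_n-T_n\bar z_n\|^2.
\end{aligned}$$

*Step 1: the basic inequality.* The mappings $S$ and $T_n$ are nonexpansive and fix $u$. So Lemma 2 gives

$$\|S\bar y_n-u\|\le\rho_n,\qquad\|T_n\bar z_n-u\|^2\le\rho_n^2-\Big(1-\frac{q_2}{2\alpha}\Big)\|x_n-v_n\|^2-e^2\|Bv_n\|^2.$$

The last three weights in $w_n$ are bounded away from zero. Hence the triangle inequality and (7) give, respectively,

$$\|w_n-u\|\le(1-a_n)\rho_n,\qquad\|w_n-u\|^2\le(1-a_n)\rho_n^2-\kappa R_n.\tag{11}$$

Since $P_C$ and $\lambda_nB$ are nonexpansive, we have $\|z_n-\bar z_n\|\le d\alpha_n\|v_n\|$ and $\|y_n-\bar y_n\|\le\|z_n-\bar z_n\|+d\alpha_n\|z_n\|$. Therefore

$$x_{n+1}=w_n+a_n(x_0-u)+h_n,\qquad\|h_n\|\le\|y_n-\bar y_n\|+\|z_n-\bar z_n\|\le K\alpha_n(1+\rho_n).\tag{12}$$

It follows that $\rho_{n+1}\le a_n\rho_0+(1-a_n)\rho_n+K\alpha_n(1+\rho_n)$. By induction, $1+\rho_n\le(1+\rho_0)\prod_{j<n}(1+K\alpha_j)$, so $\{\rho_n\}$ is bounded. Now (11), (12), and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yield

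$$\rho_{n+1}^2\le(1-a_n)\rho_n^2+2a_n\langle x_0-u,x_{n+1}-u\rangle-\kappa R_n+K\alpha_n.\tag{13}$$

*Step 2: the residual absorbs the inner product.* Fix $\varepsilon>0$. We claim that

$$2a_n\langle x_0-u,x_{n+1}-u\rangle\le\varepsilon a_n+\kappa R_n\quad\text{for all large }n.\tag{14}$$

Suppose this fails along a subsequence, and take all limits in this step along it. We may assume $v_n\rightharpoonup p$. The failure of (14) gives $2\langle x_0-u,x_{n+1}-u\rangle>\varepsilon$. It also gives $R_n\to0$, because the left side of (14) tends to zero.

Thus $x_n-v_n\to0$ and $Bv_n\to0$. By Lemma 2(ii), $\bar z_n-v_n\to0$ and $\bar y_n-v_n\to0$. The last two terms of $R_n$ then show that

$$v_n-Sv_n\to0,\qquad\gamma_n(v_n-Tv_n)=v_n-T_nv_n\to0,$$

and, with (12), that $x_{n+1}-x_n\to0$. Since $\inf\gamma_n>0$, we get $Nv_n\to0$, so $p\in\Gamma$ by Lemma 1(ii). But $x_{n+1}\rightharpoonup p$, whence $2\langle x_0-u,p-u\rangle\ge\varepsilon$. This contradicts (6) and proves (14).

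*Step 3: conclusion.* By (13) and (14), $\rho_{n+1}^2-\varepsilon\le(1-a_n)(\rho_n^2-\varepsilon)+K\alpha_n$ for large $n$. Hence, for large $m$ and all $n\ge m$,

$$\rho_{n+1}^2\le\varepsilon+\rho_m^2\prod_{j=m}^n(1-a_j)+K\sum_{j\ge m}\alpha_j.$$

The product tends to zero because $\sum a_j=\infty$. Letting $n\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$ gives $\rho_n\to0$. So $x_n,v_n,\bar z_n,\bar y_n\to u$, and $z_n,y_n\to u$ by (12). ∎

The next example shows that [8, Theorem 1] is false as printed, for every $k\in[0,1)$.

**Example 1.** Let $H_1=H_2=C=Q=\mathbb R$, $A=I$, $F=0$, and $x_0=1$. Take

$$\lambda_n=\beta_n=\tfrac12,\qquad\alpha_n=2^{-n},\qquad a_n=\tfrac1{n+2},\qquad b_n=c_n=\tfrac{1-a_n}2.$$

Then $B=0$, and $y_n,z_n$ are multiples of $v_n$ by factors in $[1-\alpha_n/2,\,1]$. Complete the data in one of two ways.

(i) *Here $\inf\gamma_n>0$, but $T_n$ is not nonexpansive.* Let $0<k<1$ and $\gamma_n=\gamma\in(\max\{k,1-k\},1)$, and put $\mu=\gamma/(1-k)>1$. Take

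$$T=-\tfrac{1+k}{1-k}I,\qquad S=-I,\qquad M=I,\qquad\alpha=1,\qquad r_n=1+1/\mu.$$

Then $T$ is a $k$-strict pseudocontraction, $T_n=(1-2\mu)I$, and $v_n=-x_n/\mu$. So $Sv_n=x_n/\mu$ and $T_nv_n=(2-1/\mu)x_n$.

(ii) *Here $T_n$ is nonexpansive, but $\inf\gamma_n=0$.* Take $k=0$, $T=0$, $S=I$, $M=0$, $\alpha=r_n=1$, and $\gamma_n=\alpha_n/2$. Then $Sv_n=x_n$ and $T_nv_n=(1-\alpha_n/2)x_n$.

In both cases (a)–(e) hold, $\gamma_n\in(k,1)$, and $\Gamma=\{0\}$. Moreover, $\frac12(Sy_n+T_nz_n)=\theta_nx_n$ with $1-\alpha_n\le\theta_n\le1$. Hence

$$0\le x_n\le1,\qquad1-x_{n+1}\le(1-a_n)(1-x_n)+\alpha_n.$$

Iterating as in Step 3 gives $x_n\to1$. Thus $x_{n+1}-x_n\to0$, yet the limit is not in $\Gamma$.

We turn to the weak convergence results [8, Theorems 2 and 3]. Write $U_n=(1-\beta_n)I+\beta_nT$. In both we require $U_n$ to be nonexpansive, as the original proofs do. In the second we also replace the printed condition $\sum b_n<\infty$ by $\inf b_n>0$. Example 2 shows that the printed conditions do not suffice.

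**Theorem 2.** *Let $A_1,A_2\colon H_1\to H_2$ be bounded and linear, and put $B_i=A_i^*(I-P_Q)A_i$. Make the standing assumptions with $\Omega=C\cap A_1^{-1}Q\cap A_2^{-1}Q$. Let $x_0\in C$ and*

$$\begin{cases}
z_n=\gamma_nP_C\big(x_n-\lambda_n(B_1+\alpha_nI)x_n\big)+(1-\gamma_n)P_C\big(x_n-\lambda_n(B_2+s_nI)x_n\big),\\
(z_n,v_n,r_n)\text{ is an equilibrium step},\\
x_{n+1}=a_nx_n+b_nU_nz_n+c_n\big((1-\delta_n)v_n+\delta_nSv_n\big).
\end{cases}\tag{15}$$

*Suppose that $\alpha_n,s_n\ge0$ are summable, that (c) holds for $A_1$ and $A_2$, and that (e) holds. Suppose also that $a_n,b_n,c_n,\beta_n,\gamma_n,\delta_n$ lie in a compact subinterval of $(0,1)$, that $a_n+b_n+c_n=1$, and that each $U_n$ is nonexpansive. Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* Lemma 1 holds with $B=B_1+B_2$: in its proof, $\|(I-P_Q)Ap\|^2$ becomes $\sum_i\|(I-P_Q)A_ip\|^2$.

Fix $u\in\Gamma$, and put $\rho_n=\|x_n-u\|$ and $\eta_n=\alpha_n+s_n$. Let $\hat z_n$ be given by the formula for $z_n$ with $\alpha_n=s_n=0$. Then $\|z_n-\hat z_n\|\le d\eta_n\|x_n\|$. By Lemma 2(ii) and convexity,

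$$\|\hat z_n-u\|^2\le\rho_n^2-e^2\big(\gamma_n\|B_1x_n\|^2+(1-\gamma_n)\|B_2x_n\|^2\big).$$

By Lemma 2(i), the points $U_nz_n$, $v_n$, and $Sv_n$ lie within $\|z_n-u\|$ of $u$. So $\rho_{n+1}\le\rho_n+K\eta_n(1+\rho_n)$, and $\{\rho_n\}$ is bounded as before. Now (7) gives

$$\rho_{n+1}^2\le\rho_n^2-\kappa R_n+K\eta_n,\tag{16}$$

where

$$R_n=\|B_1x_n\|^2+\|B_2x_n\|^2+\|x_n-v_n\|^2+\|v_n-Sv_n\|^2+\|x_n-U_nz_n\|^2.$$

The nonnegative quantity $\rho_n^2+K\sum_{j\ge n}\eta_j$ thus decreases by at least $\kappa R_n$ at each step. Hence $\rho_n$ converges and $R_n\to0$. Also,

$$\|z_n-x_n\|\le d\big(\|B_1x_n\|+\|B_2x_n\|+\eta_n\|x_n\|\big)\to0.$$

It follows that $z_n-v_n\to0$ and $\beta_n(v_n-Tv_n)=v_n-U_nv_n\to0$, and so $Nv_n\to0$. By Lemma 1(ii), every weak cluster point of $\{x_n\}$ lies in $\Gamma$.

We finish with Opial's argument [21]. If $p$ and $q$ are weak cluster points, then $\|x_n-p\|^2-\|x_n-q\|^2$ converges, and hence so does $\langle x_n,p-q\rangle$. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. ∎

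**Theorem 3.** *Make the standing assumptions with $F=0$ and $M=0$. Let $x_{-1}\in H_1$, $x_0\in C$, and $v_n=x_n+\varepsilon_n(x_n-x_{n-1})$. Define $z_n,y_n$ as in (4), and let*

$$x_{n+1}=a_nx_n+b_nU_nz_n+c_nSy_n.\tag{17}$$

*Suppose that $\alpha_n,\varepsilon_n\ge0$, that $\eta_n=\alpha_n+\varepsilon_n\|x_n-x_{n-1}\|$ is summable, and that (c) holds. Suppose also that $a_n,b_n,c_n,\beta_n$ lie in a compact subinterval of $(0,1)$, that $a_n+b_n+c_n=1$, and that each $U_n$ is nonexpansive. Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* Fix $u\in\Gamma$ and put $\rho_n=\|x_n-u\|$. Take $\bar z_n,\bar y_n$ from Lemma 2(ii) with $v=x_n$ and $\lambda=\lambda_n$. Since $\|v_n-x_n\|\le\eta_n$,

$$\|z_n-\bar z_n\|\le2\eta_n+d\alpha_n\|v_n\|,\qquad\|y_n-\bar y_n\|\le\eta_n+\|z_n-\bar z_n\|+d\alpha_n\|z_n\|.$$

So $x_{n+1}$ lies within $K\eta_n(1+\rho_n)$ of $a_nx_n+b_nU_n\bar z_n+c_nS\bar y_n$, which lies within $\rho_n$ of $u$. Again $\{\rho_n\}$ is bounded. Lemma 2(ii) and (7) now give (16) with

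$$R_n=\|Bx_n\|^2+\|x_n-U_n\bar z_n\|^2+\|x_n-S\bar y_n\|^2.$$

Hence $\rho_n$ converges and $R_n\to0$. As in Step 2 above, $Nx_n\to0$. Lemma 1(ii), applied to the equilibrium steps $(x_n,x_n,1)$, places every weak cluster point in $\Gamma$. Opial's argument completes the proof. ∎

**Example 2.** Let $H_1=H_2=C=Q=\mathbb R$, $A=A_1=A_2=S=I$, $F=0$, $M=0$, and $x_0=1$. Take $\lambda_n=\gamma_n=\delta_n=\frac12$, $\alpha=r_n=1$, $\alpha_n=s_n=2^{-n}$, and $\varepsilon_n=0$.

(i) Let $T=-19I$, $k=\beta_n=\frac9{10}$, and $a_n=b_n=c_n=\frac13$. The printed condition $\beta_n\ge k$ holds, but $U_n=-17I$. Both (15) and (17) give $|x_{n+1}|\ge2|x_n|$.

(ii) Let $T=0$, $k=\beta_n=\frac12$, $b_n=2^{-n-1}$, and $a_n=c_n=(1-b_n)/2$. Then $U_n$ is nonexpansive and $\sum b_n<\infty$. But (17) gives $x_{n+1}\ge(1-2^{-n-1})^2x_n$, so $\inf x_n>0$, while $\Gamma=\{0\}$.

## 4. Applications

We record two special cases of Theorem 1. Neither needs a hypothesis on $x_{n+1}-x_n$. The first concerns the solution set $\mathrm{VI}(C,M)=\mathrm{GEP}(0,M)$ of a variational inequality.

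**Corollary 1.** *Let $S,T\colon C\to C$ be nonexpansive and let $M\colon C\to H_1$ be $\alpha$-inverse strongly monotone. Suppose that $\Gamma=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)\cap\Omega\cap\mathrm{VI}(C,M)\ne\varnothing$. Replace the first line of (4) by $v_n=P_C(x_n-r_nMx_n)$. If (a)–(e) hold and $0<\gamma\le\gamma_n\le1$, then $x_n\to P_\Gamma x_0$.*

*Proof.* By (6), $v_n$ satisfies the first line of (4) with $F=0$. Condition (f) holds because $k=0$. ∎

**Corollary 2.** *Let $C=H_1$, let $D$ be a maximal monotone operator on $H_1$, and let $T\colon H_1\to H_1$ be a $k$-strict pseudocontraction. Suppose that $\Gamma=D^{-1}0\cap\operatorname{Fix}(T)\cap A^{-1}Q\ne\varnothing$. In (4), take $v_n=x_n$ and $S=(I+rD)^{-1}$ with $r>0$. If (a)–(d) hold and $0<\gamma\le\gamma_n\le1-k$, then $x_n\to P_\Gamma x_0$.*

*Proof.* By Minty's theorem [12], $S$ is a nonexpansive mapping defined on all of $H_1$, and $\operatorname{Fix}(S)=D^{-1}0$. Apply Theorem 1 with $F=0$, $M=0$, and $\alpha=r_n=1$. ∎
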